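\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
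\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\BVJ}{\mathrm{BV}_{\!\mathrm J}}
\newcommand{\drift}{\mathfrak{b}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\tB}{\widetilde B}
\newcommand{\tV}{\widetilde V}

\title{A sharp variance barrier for Gaussian couplings\\[2pt]
of dry friction under colored and white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The control variate of Garnier and Mertz (2022) pairs a system driven by
colored noise of correlation time $\eps^2$ with its white-noise limit. For
scalar dry friction, with one Wiener process driving both systems, Guo (2026)
bounded the variance by $\eps$ for threshold indicators, up to a logarithm, and
by $\eps^2$ for Lipschitz observables.

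This paper determines how much can be gained by using any other coupling under
which the two forcings are jointly Gaussian, anticipating couplings included.
The smooth part of the drift is affine in the velocity, the noise is of
multivariate Ornstein--Uhlenbeck type with a non-degenerate limit, and the
observable depends on the terminal velocity. The smallest variance has exact
order $\eps^{3/2}$ for the indicator of a nonzero threshold. For overshoot
severities with cusp exponent $\alpha$ it has exact order
$\eps^{3(1+2\alpha)/2}$, $\eps^3\log(1/\eps)$ or $\eps^3$, according as $\alpha$
is below, equal to or above $1/2$. The smallest $L^p$ distance between the
terminal velocities has exact order $\eps^{3/2}$ for $1\le p<\infty$. A
deterministic change of clock attains all these orders. The lower bounds come
from trajectories that graze zero velocity: they make the colored-noise response
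a rougher function of its Gaussian input than the white-noise response.
\end{abstract}

\section{Introduction}
The velocity of a body subject to Coulomb friction of strength $\Delta>0$,
viscous damping, a constant force and a random load solves
\begin{equation}\label{eq:model}
 \dot V^\eps+\partial\varphi(V^\eps)\ni\ell-\gamma V^\eps+\xi^\eps,
 \qquad \varphi(v)=\Delta|v|,\qquad V^\eps(0)=v_0 .
\end{equation}
When the load is white, the law of the velocity is available in closed form or
as a spectral series \cite{dG05,TVJ10}. When it has a correlation time
$\eps^2>0$, the body can stick \cite{GJ17}, and $\E[f(V^\eps(T))]$ is usually
computed by simulation.

Garnier and Mertz \cite{GM22} proposed to subtract from $f(V^\eps(T))$ the same
observable of the white-noise system, whose mean is known. They use the
synchronous coupling, in which one Wiener process drives both systems, and obtain
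a variance $O(\eps^2)$ for smooth $f$. Guo \cite{Guo26} analyzed this coupling
for the non-smooth observables of reliability analysis. Up to logarithms, the
variance is $O(\eps)$ for threshold indicators and
$O(\eps^{\min\{2,1+2\alpha\}})$ for observables with $\alpha$-cusps.

The estimator stays unbiased whatever Brownian motion drives the control. One
may filter the Gaussian input, reorder it, change its clock, let it look into
the future, or mix it with independent Gaussian noise. Every such linear
construction makes the two forcings jointly Gaussian. We ask how far the rates
of \cite{GM22,Guo26} can be improved within this class.

The closest lower bounds we know concern time discretization. For equations with
a discontinuous drift, M\"uller-Gronbach and Yaroslavtseva \cite{MY22,MY23} and
Ellinger \cite{Ell24} showed that $n^{-3/4}$ is the best strong error obtainable
from the values of the Brownian motion at $n$ fixed times. Their proofs resample
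the part of the noise that the method does not see. That argument does not apply
here, because the Brownian motion driving the control may determine the colored
noise completely. The bias does not account for the bounds below either: for
smooth observables it is $O(\eps^2)$ \cite{GM22}, and it is removed by the
estimator.

\subsection{Contributions}
\paragraph{Main result.}
Theorem~\ref{thm:main} bounds the variance from below, uniformly over all
Gaussian couplings, and exhibits one coupling that attains the bound up to a
constant. It holds for the model and the noises of \cite{Guo26}. The lower bound
concerns observables of bounded variation that satisfy a local monotonicity
condition away from zero velocity. All test observables of \cite{Guo26} satisfy
this condition, and for each of them the optimal exponent of $\eps$ is exactly
$3/2$ times the exponent proved there.

The proof uses a quantity that does not depend on the Gaussian coupling: the
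behavior of each terminal velocity when its input is rotated by a small angle
$\theta=\delta\eps$ towards an independent copy. The white-noise velocity is
affine in the angle up to an error of order
$\theta^{3/2}=\delta^{3/2}\eps^{3/2}$. The colored-noise velocity is not. It is
near zero during about $1/\eps$ correlation times. In a fraction $\delta$ of
them, just one of the three paths at angles $-\theta,0,\theta$ dips below zero.
Since the load is H\"older continuous, the dip lasts a time of order at least
$\delta^{3/4}\eps^2$. The resulting friction impulses give a second difference of
order at least
\[
 (\delta/\eps)^{1/2}\,\delta^{3/4}\eps^2=\delta^{5/4}\eps^{3/2},
\]
which exceeds the white-noise error for a small fixed $\delta$. A comparison of
level sets in a random plane carries this gap over to discontinuous observables.

Measuring smoothness on Wiener space by such rotations is an established
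technique; see Geiss and Ylinen \cite{GY21}, who apply it to Brownian local time.
It is also known that a rougher Gaussian field can have a smoother excursion
measure in the sense of Malliavin; see Maini \cite{Mai25}. The contribution here
is a quantitative version of this effect for the nonlinear dynamics
\eqref{eq:model}, and its use as an obstruction to coupling.

\paragraph{Consequences.}
Corollary~\ref{cor:rates} lists the optimal variance rates.
Corollary~\ref{cor:many} shows that, for smooth observables, combining any number
of smooth white-noise controls of bounded total size does not improve the order.
Corollary~\ref{cor:strong} gives the optimal strong error.

\subsection{Organization and notation}
Section~\ref{sec:model} describes the model, the couplings and the observables.
The results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}, and Section~\ref{sec:concl} discusses their scope.
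Appendix~\ref{app:aux} collects three auxiliary lemmas.
Appendices~\ref{app:white} and~\ref{app:graze} prove the estimates for the
white-noise and the colored-noise velocity.

Positive constants $c,C$ may vary between occurrences. They never depend on
$\eps$, on $\delta$ or on the coupling. The parameter $\eps$ is always taken
small enough, depending on $\delta$ when $\delta$ is present, but not on the
coupling. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable,
$\|\cdot\|_{[u,t]}$ for the uniform norm on $[u,t]$, and
$\|\cdot\|_\infty=\|\cdot\|_{[0,T]}$. A random variable is $\OO(x)$ if its $L^p$
norm is at most $C_px$ for every $p<\infty$. A process is $\OO(x)$ if its uniform
norm is. We set $\sgn0=0$.

\section{Model and mathematical preliminaries}\label{sec:model}
\subsection{The dry-friction inclusion}
\begin{assumption}[drift]\label{ass:drift}
The parameters $T>0$, $\Delta>0$, $\gamma\ge0$ and $\ell,v_0\in\R$ are fixed.
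\end{assumption}
This covers the three regimes of \cite{Guo26}. For a continuous forcing $w$, let
$v=\Sol(w)$ be the unique solution \cite[Theorem~4.17]{PR14} of
\[
 v(t)=v_0+w(t)+\int_0^t\big(\ell-\gamma v-k\big)\,\dd u,\qquad
 k\in\partial\varphi(v)\ \text{a.e.}
\]
We call $k$ the friction force; $|k|\le\Delta$. The comparison principle of
\cite[Proposition~B.1]{Guo26} states that
\begin{equation}\label{eq:comp}
 \|\Sol(w)-\Sol(w')\|_{[0,t]}\le2\|w-w'\|_{[0,t]} .
\end{equation}
It is stated there for $w(0)=w'(0)=0$, which its proof does not use. By the
monotonicity of $\partial\varphi$, two solutions with the same forcing increments
keep their order, and their distance does not increase. Under Brownian forcing
the solution spends no time at zero, by the occupation formula, so its drift is
$\drift(v)\triangleq\ell-\gamma v-\Delta\sgn v$.

\subsection{Colored noise}
\begin{assumption}[noise]\label{ass:noise}
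The eigenvalues of $\bA\in\R^{d\times d}$ have positive real parts,
$\bK\in\R^{d\times d'}$, $\mathbf r\in\R^d$, and $\bW$ is a two-sided
$d'$-dimensional Brownian motion with $\bW(0)=0$. The load is
\[
 \xi^\eps=\frac{\mathbf r\cdot\et}{\eps},\qquad
 \et(t)=\frac1\eps\int_{-\infty}^te^{-\bA(t-u)/\eps^2}\bK\,\dd\bW(u),
\]
and $\bK^\top\bc\ne0$, where $\bc\triangleq\bA^{-\top}\mathbf r$.
\end{assumption}
The last condition says that the white-noise limit is non-degenerate. We choose
the unit of velocity so that $|\bK^\top\bc|=1$. Let $\F_t$ be generated by the
increments of $\bW$ up to time $t$. Then $B\triangleq\bc^\top\bK\bW$ is a standard
Brownian motion and, with $\zeta\triangleq\bc\cdot\et$,
\begin{equation}\label{eq:N}
 N(t)\triangleq\int_0^t\xi^\eps\,\dd u=B(t)-\eps\zeta(t)+\eps\zeta(0),
 \qquad V^\eps=\Sol(N).
\end{equation}
We have $\et=\OO(\log^{1/2}(1/\eps))$ \cite[Lemma~A.3]{Guo26}. The kernel
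\[
 \mm(v)\triangleq\bK^\top\big(\mathbf I-e^{-\bA^\top v}\big)\bc,\qquad v\ge0,
\]
is analytic and converges exponentially fast to the unit vector $\bK^\top\bc$.
The coefficient of $\dd\bW(u)$ in $N(t)$ is $\mm((t-u)/\eps^2)$ for
$0\le u\le t$.

\subsection{Gaussian couplings}
\begin{definition}
A \emph{Gaussian coupling} is a standard real Brownian motion $\tB$ on $[0,T]$,
possibly defined on an extension of the probability space, such that $(\bW,\tB)$
is jointly Gaussian. Its white-noise velocity is $\tV\triangleq\Sol(\tB)$.
\end{definition}
No adaptedness is required, and the coupling may depend on $\eps$, on the model
and on the observable. Every jointly Gaussian pair $(N,\tB)$ is covered, since
$\bW$ can be added by sampling from its conditional law given $N$. The
synchronous coupling is $\tB=B$.

\begin{example}[Forecast coupling]
We have $N(T)=\int_{-\infty}^T\mm_\eps\cdot\dd\bW$ with
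$\mm_\eps(u)=\mm((T-u)/\eps^2)-\mm((-u)_+/\eps^2)$. The forecast
$M(t)\triangleq\E[N(T)\mid\F_t]=\int_{-\infty}^t\mm_\eps\cdot\dd\bW$ is a Gaussian
martingale with a deterministic bracket. Put
\begin{equation}\label{eq:forecast}
 \beta^2\triangleq\frac{\Var N(T)}{T},\qquad
 \tau(t)\triangleq\frac1{\beta^{2}}\int_{-\infty}^t|\mm_\eps|^2\,\dd u,\qquad
 \tB(\tau(t))\triangleq\frac{M(t)}\beta,\quad t\le T,
\end{equation}
with $\beta>0$. Since $\tau(T)=T$, this defines a Gaussian coupling. It does not
depend on the drift, on $v_0$ or on the observable.
\end{example}

\subsection{Observables and estimators}
As in \cite{Guo26}, $\BVJ$ denotes the functions $f$ of bounded variation on $\R$
with $f(x)\in\{f(x-),f(x+)\}$ everywhere, and $\mu_f$ is the distributional
derivative of $f$. For such functions \cite[Lemma~A.4]{Guo26},
\begin{equation}\label{eq:cross}
 |f(y)-f(x)|\le|\mu_f|([x,y]),\qquad x\le y .
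\end{equation}
Our rates are expressed through the modulus
\[
 \Omega_f(r)\triangleq\int_\R|\mu_f|\big((x,x+r]\big)^2\,\dd x
 =\iint\big(r-|a-b|\big)_+\,|\mu_f|(\dd a)\,|\mu_f|(\dd b).
\]
The second expression shows that $\Omega_f$ is convex and nondecreasing, with
$\Omega_f(0)=0$. Together with the Cauchy--Schwarz inequality in the first
expression, this gives
\begin{equation}\label{eq:Omega}
 \Omega_f(qr)\le q\,\Omega_f(r)\quad(0\le q\le1),\qquad
 \Omega_f(nr)\le n^2\,\Omega_f(r)\quad(n\in\mathbb N).
\end{equation}

\begin{definition}[Condition (M)]
A nonconstant $f\in\BVJ$ satisfies (M) if there is a compact interval
$I\subset\R\setminus\{0\}$ such that $f$ is monotone on a neighborhood of $I$ and
\[
 \int_I\big(f(x+r)-f(x)\big)^2\,\dd x\ge c\,\Omega_f(r)
 \qquad\text{for all small }r>0 .
\]
\end{definition}

\begin{example}[Test observables]\label{ex:obs}
Let $v_f>0$. The observables of \cite{Guo26} satisfy (M) with $I=[v_f/2,v_f+1]$.
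\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item For $f_{\rm ind}=\1_{\{|v|\ge v_f\}}$ we have $\Omega_f(r)\asymp r$. A
one-sided indicator with a nonzero threshold also satisfies (M), with the same
order.
\item For $f_\alpha(v)=\min\{(|v|-v_f)_+^\alpha,1\}$, $0<\alpha\le1$, we have
$\Omega_f(r)\asymp r^{1+2\alpha}+r^2\int_r^1x^{2\alpha-2}\,\dd x$.
\item For $f_{\rm sm}(v)=\tanh((v/v_f)^2)$ we have $\Omega_f(r)\asymp r^2$.
\end{enumerate}
\end{example}

For a given coupling, the plain and the regression-adjusted control variate
estimators of \cite{GM22} have the asymptotic variances
\[
 \sigma_J^2\triangleq\Var\big(f(V^\eps(T))-f(\tV(T))\big),\qquad
 \sigma_K^2\triangleq\min_{\lambda\in\R}
 \Var\big(f(V^\eps(T))-\lambda f(\tV(T))\big).
\]
The mean $\E[f(\tV(T))]$ of the control is the same for all couplings.

\section{Main results}\label{sec:main}
Assumptions~\ref{ass:drift} and~\ref{ass:noise} are in force for the rest of the
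paper.

\subsection{Optimal variance rates}
\begin{theorem}\label{thm:main}
Let $f\in\BVJ$.
\begin{enumerate}[label={\rm(\alph*)},itemsep=2pt,topsep=2pt]
\item Suppose that $f$ satisfies {\rm(M)}, and let $\Lambda\ge1$. There are
$c,\eps_0>0$ such that, for all $\eps\le\eps_0$, all Gaussian couplings and all
$g\in\BVJ$ with $\Omega_g\le\Lambda\Omega_f$ on $(0,1]$,
\[
 \Var\big(f(V^\eps(T))-g(\tV(T))\big)\ge c\,\Omega_f(\eps^{3/2}).
\]
\item There are $C,\eps_0>0$, independent of $f$, such that for $\eps\le\eps_0$
the forecast coupling \eqref{eq:forecast} satisfies
\[
 \E\big[\big(f(V^\eps(T))-f(\tV(T))\big)^2\big]\le C\,\Omega_f(\eps^{3/2}).
\]
\end{enumerate}
\end{theorem}
In (a) the function $g$ may depend on $\eps$ and on the coupling. For instance,
moving the threshold of the control does not improve the order.

\subsection{Consequences}
\begin{corollary}[Test observables]\label{cor:rates}
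If $f$ satisfies {\rm(M)}, the infima of $\sigma_J^2$ and of $\sigma_K^2$ over all
Gaussian couplings both have exact order $\Omega_f(\eps^{3/2})$ as $\eps\to0$. In
particular:
\begin{center}\normalfont
\begin{tabular}{@{}lcc@{}}
\toprule
observable & bound of \cite{Guo26}, up to logarithms
 & optimum over Gaussian couplings\\
\midrule
$f_{\rm ind}$ & $\eps$ & $\eps^{3/2}$\\
$f_\alpha$, $\alpha<1/2$ & $\eps^{1+2\alpha}$ & $\eps^{3(1+2\alpha)/2}$\\
$f_{1/2}$ & $\eps^2$ & $\eps^3\log(1/\eps)$\\
$f_\alpha$, $\alpha>1/2$, and $f_{\rm sm}$ & $\eps^2$ & $\eps^3$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

For $g\in C^2(\R)$ put $[g]\triangleq\sup|g'|+\sup|g''|$.

\begin{corollary}[Several controls]\label{cor:many}
Let $f\in C^2(\R)$ be nonconstant with $[f]<\infty$, and let $\Lambda\ge1$. There
are $c,\eps_0>0$ with the following property. Let $\eps\le\eps_0$ and $m\ge1$, let
$\tB_1,\dots,\tB_m$ be Brownian motions such that $(\bW,\tB_1,\dots,\tB_m)$ is
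jointly Gaussian, and let $g_i\in C^2(\R)$ satisfy $\sum_i[g_i]\le\Lambda$. Then
\[
 \E\Big|f(V^\eps(T))-\sum_{i=1}^mg_i\big(\Sol(\tB_i)(T)\big)\Big|\ge c\,\eps^{3/2},
\]
and the variance of this difference is at least $c^2\eps^3$.
\end{corollary}

\begin{corollary}[Strong error]\label{cor:strong}
For $1\le p<\infty$, the infimum of $\|V^\eps(T)-\tV(T)\|_p$ over all Gaussian
couplings has exact order $\eps^{3/2}$ as $\eps\to0$.
\end{corollary}

The hypothesis $\Delta>0$ is needed. If $\Delta=\gamma=0$, the forecast coupling
gives $V^\eps(T)-\tV(T)=(1-\beta^{-1})N(T)=\OO(\eps^2)$.

\section{Proofs of the main results}\label{sec:proofs}
Fix a Gaussian coupling, put $\omega=(\bW,\tB)$, and let $\omega'$ be an
independent copy. The processes $N',B',\tB'$ and the variable $G'$ below are built
from $\omega'$. Let
\[
 T_1\triangleq\frac T2,\qquad G\triangleq\frac{B(T)-B(T_1)}{\sqrt{T_1}},\qquad
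 n_G(t)\triangleq\E[GN(t)],\qquad
 a_G\triangleq\int_{T_1}^Te^{-\gamma(T-t)}\,\dd n_G(t).
\]
By \eqref{eq:N}, $n_G$ vanishes on $[0,T_1]$ and equals
$(t-T_1)/\sqrt{T_1}+O(\eps)$ on $[T_1,T]$. Hence $a_G$ has a positive limit as
$\eps\to0$. For $|s|,|z|\le1$ define
\[
 \omega_{s,z}\triangleq\sqrt{1-s^2}\,\omega+s\,\omega'+\frac z{a_G}\,\E[G\omega],
\]
and let $X(s,z)$ and $Y(s,z)$ be the values of $V^\eps(T)$ and $\tV(T)$ for the
input $\omega_{s,z}$. Let $\mathcal G$ be the $\sigma$-field generated by
$\omega-G\,\E[G\omega]$ and $\omega'$.

Joint Gaussianity implies that $\omega_{s,0}$ has the law of $\omega$ and that $G$
is independent of $\mathcal G$. The term in $z$ merely adds $z/a_G$ to the
coordinate $G$. Therefore, for every measurable $\Phi\ge0$ and every $b>0$,
\begin{equation}\label{eq:CM}
 \E\big[\Phi(\omega_{s,z})\1_{\{|G|+|G'|\le b\}}\big]\le C_b\,\E[\Phi(\omega)].
\end{equation}

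The next two propositions are proved in Appendices~\ref{app:white}
and~\ref{app:graze}.

\begin{proposition}[The white-noise response is nearly affine]\label{prop:white}
There is a random affine function $\bar Y(s,z)=Y_0+sY_1+zY_2$ such that, for all
small $\theta>0$, all $|s|,|z|\le\theta$ and all $g\in\BVJ$,
\[
 Y(s,z)-\bar Y(s,z)=\OO(\theta^{3/2}),\qquad
 \E\big[\big(g(Y(s,z))-g(\bar Y(s,z))\big)^2\big]\le C\,\Omega_g(\theta^{3/2}).
\]
\end{proposition}

\begin{proposition}[The colored-noise response is not]\label{prop:colored}
Let $J\subset(0,\infty)$ be a compact interval, $0<\delta\le1/10$ and
$\theta=\delta\eps$. For $\eps\le\eps_0(\delta,J)$ there are an event
$\mathcal E\in\mathcal G$, a random variable $x$ and a $\mathcal G$-measurable
function $\psi$ on $[-\theta,\theta]$ with $\psi(0)=0$ such that, with
$r\triangleq\frac14|\psi(\theta)+\psi(-\theta)|$:
\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt,topsep=2pt]
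\item on $\mathcal E$, $\psi$ is $10$-Lipschitz and the conditional density of $x$
given $\mathcal G$ is at least $c$ on $J$;
\item on $\mathcal E\cap\{x\in J\}$ we have $|G|+|G'|\le C$, $X(0,0)=x$, and
\[
 |X(s,z)-x-z-\psi(s)|\le r/2\qquad\text{for }|s|\le\theta,\ |z|\le60\theta;
\]
\item $\E[r\1_{\mathcal E}]\ge c_*\delta^{5/4}\eps^{3/2}$.
\end{enumerate}
The constants $c,C,c_*>0$ do not depend on $\delta$.
\end{proposition}

We also need a way to say that an error is mostly created before the terminal
time. A random variable $Z$ \emph{has size $r$} in a filtration if
$|Z|\le\|H\|_\infty+\OO(r^{7/6})$ for a continuous adapted process $H$ with
$H(0)=0$ and
\begin{equation}\label{eq:size}
 \|H-H(u)\|_{[u,T]}=\OO\big(r(T-u)^{1/4}+r^{7/6}\big)
 \quad\text{uniformly in }u\in[0,T].
\end{equation}
In particular, $Z=\OO(r)$ for $r\le1$.

\subsection{Proof of Theorem~\ref{thm:main}}
(a) Changing the signs of $v_0$, $\ell$ and $\omega$ if necessary, we may assume
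$I\subset(0,\infty)$. Choose a compact interval $J\subset(0,\infty)$ that contains
$I$ in its interior and has a neighborhood on which $f$ is monotone. Adding a
constant to $g$ does not change $\Omega_g$, so it suffices to bound
$\mathcal D\triangleq\E[(f(V^\eps(T))-g(\tV(T)))^2]$ from below.

Let $\theta=\delta\eps$, with $\delta$ to be chosen. Put
$Q(s,z)\triangleq(f(X(s,z))-g(\bar Y(s,z)))^2$ and
\[
 \mathcal J\triangleq\frac1\theta\int_{-60\theta}^{60\theta}
 \Big(\sum_{s\in\{0,\pm\theta\}}Q(s,z)
 +\frac1\theta\int_{-\theta}^\theta Q(s,z)\,\dd s\Big)\dd z .
\]
By \eqref{eq:CM}, Proposition~\ref{prop:white} with $60\theta$ in place of
$\theta$, and \eqref{eq:Omega},
\begin{equation}\label{eq:Jup}
 \E\big[\mathcal J\,\1_{\mathcal E\cap\{x\in J\}}\big]
 \le C\big(\mathcal D+\Omega_g(\theta^{3/2})\big).
\end{equation}
We claim that, on $\mathcal E\cap\{x\in J\}$,
\begin{equation}\label{eq:Jlow}
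 \mathcal J\ge\frac c\theta\int_{-\theta}^\theta
 \big(f(x+z+r)-f(x+z)\big)^2\,\dd z .
\end{equation}
To see this we pair points at which $\bar Y$ takes the same value and $X$ does
not. Note that $r\le5\theta$, and let $|z|\le20\theta$.

\emph{Case 1: $Y_2\neq0$ and $q=Y_1/Y_2$ satisfies $|q|\le40$.} The two numbers
$\psi(\pm\theta)\mp q\theta$ have a sum of modulus $4r$. Hence
$|\psi(s)-qs|\ge2r$ for one $s\in\{\pm\theta\}$. Pair $(0,z)$ with $(s,z-qs)$.

\emph{Case 2: otherwise.} Then $Y_2=qY_1$ for some $|q|\le1/40$. For each
$|s|\le\theta/2$, pair $(s,z)$ with $(s-4qr,z+4r)$. Here $|4qr|\le\theta/2$ and
$4r+\psi(s-4qr)-\psi(s)\ge3r$.

In both cases the paired points lie in the domain of integration of
$\mathcal J$, differ by a fixed translation, and give the same value of $\bar Y$.
By Proposition~\ref{prop:colored}(ii), the segment between their values of $X$
contains an interval $[x+z+y,\,x+z+y+r]$. Here $y\in\{r/2,-3r/2\}$ in Case~1 and
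$y=\psi(s)+r/2$ in Case~2, so that $|y|\le8\theta$ and $y$ does not depend on $z$.
As $f$ is monotone, the two values of $Q$ add up to at least
$\frac12(f(x+z+y+r)-f(x+z+y))^2$. Integrating in $z$, and in Case~2 also in $s$,
gives \eqref{eq:Jlow}.

Now average \eqref{eq:Jlow} over $x$ given $\mathcal G$. By
Proposition~\ref{prop:colored}(i), condition (M), Jensen's inequality and
Proposition~\ref{prop:colored}(iii),
\[
 \E\big[\mathcal J\,\1_{\mathcal E\cap\{x\in J\}}\big]
 \ge c\,\E\big[\Omega_f(r\1_{\mathcal E})\big]
 \ge c\,\Omega_f\big(c_*\delta^{5/4}\eps^{3/2}\big).
\]
On the other hand, if $\delta^{1/4}\le c_*$, then \eqref{eq:Omega} gives
\[
 \Omega_g(\theta^{3/2})\le\Lambda\,\Omega_f(\delta^{3/2}\eps^{3/2})
 \le\Lambda c_*^{-1}\delta^{1/4}\,\Omega_f\big(c_*\delta^{5/4}\eps^{3/2}\big).
\]
Fix $\delta$ so small that this term can be absorbed in \eqref{eq:Jup}. Then
$\mathcal D\ge c\,\Omega_f(c_*\delta^{5/4}\eps^{3/2})$, and the second inequality
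in \eqref{eq:Omega} completes the proof of (a).

(b) The exponential convergence of $\mm$ gives
$\int_{-\infty}^T\big||\mm_\eps|^2-\1_{[0,T]}\big|\,\dd u\le C\eps^2$. Hence
\[
 |\beta-1|+\tau(0)+\int_0^T|\dot\tau-1|\,\dd t\le C\eps^2 .
\]
Since $\drift(\tV)$ and $M$ are $\OO(1)$, a change of variable in the equation for
$\tV$ shows that $\tV\circ\tau=\Sol(M+\OO(\eps^2))$ on $[0,T]$. By \eqref{eq:N},
\[
 M(t)=\eps\zeta(0)+B(t)-\eps\,\bc^\top e^{-\bA(T-t)/\eps^2}\et(t),
 \qquad 0\le t\le T.
\]
Let $U\triangleq\Sol(\eps\zeta(0)+B)$. On $[0,T-\eps^{7/4}]$ the last term of $M$
is $\OO(\eps^2)$, so $\tV\circ\tau-U=\OO(\eps^2)$ there by \eqref{eq:comp}. On the
remaining interval the drifts of both processes contribute $\OO(\eps^{7/4})$.
Therefore
\[
 \tV(T)=U(T)-\eps\zeta(T)+\OO(\eps^{7/4}).
\]
By Lemma~\ref{lem:free}(i), $Z=\tV(T)-V^\eps(T)$ has size $\eps^{3/2}$. By
Lemma~\ref{lem:ball}, we may apply Lemma~\ref{lem:transfer} to $Y=V^\eps(T)$ and
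this $Z$, which gives (b). \qed

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We have $\sigma_K^2\le\sigma_J^2$, so the upper bounds follow from
Theorem~\ref{thm:main}(b). By Girsanov's theorem the law of $\tV(T)$ is equivalent
to Lebesgue measure. Thus $\Var f(\tV(T))$ is a positive number that depends
neither on $\eps$ nor on the coupling. Since $f$ is bounded, the minimizing
$\lambda$ is bounded, and Theorem~\ref{thm:main}(a) applies to $g=\lambda f$. The
table follows from Example~\ref{ex:obs}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
Include all the $\tB_i$ in $\omega$, and put
$\nabla^2\Phi\triangleq\Phi(\omega_{\theta,0})-2\Phi(\omega)+\Phi(\omega_{-\theta,0})$.
Then $\E|\nabla^2\Phi|\le4\,\E|\Phi|$. By symmetry we may assume that $|f'|\ge c$ on
a compact interval $J\subset(0,\infty)$ of positive length. Taylor's formula and
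Proposition~\ref{prop:colored} give $|\nabla^2f(V^\eps(T))|\ge cr-C\theta^2$ on
$\mathcal E\cap\{x\in J\}$. Hence
$\E|\nabla^2f(V^\eps(T))|\ge c\delta^{5/4}\eps^{3/2}$.

By \eqref{eq:comp}, the first differences of $\Sol(\tB_i)(T)$ are $\OO(\theta)$.
Taylor's formula and Proposition~\ref{prop:white} then give
$\E|\nabla^2g_i(\Sol(\tB_i)(T))|\le C[g_i]\theta^{3/2}$. The expectation in the
statement is therefore at least
$\frac14(c\delta^{5/4}-C\Lambda\delta^{3/2})\eps^{3/2}$, and we fix a small
$\delta$. For the variance, add a constant to $g_1$ to center the difference.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
The lower bound is Corollary~\ref{cor:many} with $m=1$ and $f(v)=g_1(v)=v$. The
upper bound was obtained in the proof of Theorem~\ref{thm:main}(b).
\end{proof}

\section{Conclusion}\label{sec:concl}
For scalar dry friction and the terminal test observables of \cite{Guo26}, a
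better Gaussian coupling multiplies the known variance exponents by $3/2$, and no
Gaussian coupling achieves more. The obstruction is created at zero velocity,
although it is seen by observables that are constant near zero.

The lower bounds do not cover non-Gaussian couplings, such as a change of clock
that depends on the trajectory. Nor do they cover controls of a different form,
such as stochastic integrals along the colored path, or an indicator whose
threshold is exactly zero. The optimal constants are not identified.

\appendix
\begin{center}{\Large\bfseries Appendices}\end{center}

\section{Auxiliary lemmas}\label{app:aux}
\subsection{Two perturbations within one correlation time}
For $\mathbf e\in L^2([0,1];\R^{d'})$ put
\[
 \mathbf y(v)=\int_0^ve^{-\bA(v-u)}\bK\mathbf e(u)\,\dd u,\qquad
 \phi(v)=\int_0^v\mathbf r\cdot\mathbf y\,\dd u
 =\int_0^v\mm(v-u)\cdot\mathbf e(u)\,\dd u .
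\]
The derivative of $\phi$ is $1/2$-H\"older.

\begin{lemma}\label{lem:dir}
There are orthogonal $\mathbf e_1,\mathbf e_2$ whose responses satisfy
$\mathbf y_1(1)=\mathbf y_2(1)=0$, $\phi_1(1)=0$, $\min\phi_1=-1$ and
$\phi_2(1)=1$.
\end{lemma}
\begin{proof}
The rows of $e^{-\bA v}\bK$ are analytic and tend to zero, whereas $\mm$ has a
nonzero limit. So $\mm$ is not a linear combination of these rows on $[0,1]$, and
some $\mathbf e_2$ has $\mathbf y_2(1)=0$ and $\phi_2(1)=1$.

The map $\mathbf e\mapsto\phi$ has infinite rank. Indeed, for $1\le j\le n$ the
choice $\mathbf e=\mm(j/n-\cdot)\1_{[(j-1)/n,j/n]}$ gives $\phi=0$ on $[0,(j-1)/n]$
and $\phi(j/n)>0$. Hence this map is nonzero on the subspace
$\{\mathbf y(1)=0,\ \phi(1)=0\}$, which has finite codimension. After multiplication
by a scalar we obtain $\mathbf e_1$. Finally, subtract from $\mathbf e_2$ its
projection on $\mathbf e_1$.
\end{proof}

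Consider a window $[t,t+\eps^2]$. Let $G_1,G_2$ be the coefficients of
$\mathbf e_1,\mathbf e_2$ in the white noise of the rescaled Brownian motion
$\eps^{-1}(\bW(t+\eps^2\cdot)-\bW(t))$. They are independent centered Gaussian
variables with fixed positive variances, and
\begin{equation}\label{eq:window}
 \eps^{-1}\big(N(t+\eps^2v)-N(t)\big)=n^\perp(v)+G_1\phi_1(v)+G_2\phi_2(v),
 \qquad0\le v\le1 .
\end{equation}
The pair $(G_1,G_2)$ is independent of $\F_t$, of $n^\perp$ and of the values of
$\et$ from time $t+\eps^2$ on, taken jointly. Using the variables $G_2$ of disjoint
windows, we obtain
\begin{equation}\label{eq:condvar}
 \Var\big(B(t)\mid\F_u,\et(t)\big)=\Var\big(N(t)\mid\F_u,\et(t)\big)\ge c\,(t-u),
 \qquad u\ge0,\ t-u\ge\eps^2 .
\end{equation}

\subsection{Small intervals and non-smooth observables}
\begin{lemma}\label{lem:ball}
Let $w$ be deterministic and continuous, and let $V$ solve the inclusion on $[u,T]$
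with forcing $B+w$ or $N+w$. Then
\[
 \PP\big(|V(t)-a|\le\rho\mid\F_u\big)\le C\rho\,(t-u)^{-1/2},\qquad a\in\R .
\]
In the first case this holds for all $\rho>0$ and $t>u$, and for any Brownian motion
in any filtration. In the second it holds for $\rho\ge\eps^{3/2}$ and
$t-u\ge\eps^{3/2}$. The constant does not depend on $w$, $V(u)$ or $\et(u)$.
\end{lemma}
\begin{proof}
Condition on $\F_u$ and fix $t$. By variation of constants $V(t)=P(t)$, where $P(u)$
is a constant and
\[
 \dd P(q)=-e^{-\gamma(t-q)}k(q)\,\dd q+\boldsymbol\varsigma(q)\cdot\dd\bW(q)
\]
with a deterministic bounded $\boldsymbol\varsigma$. In the first case
$|\boldsymbol\varsigma(q)|=e^{-\gamma(t-q)}$, and we put $t'=t$. In the second,
\[
 \boldsymbol\varsigma(q)=\int_0^{(t-q)/\eps^2}e^{-\gamma(t-q-\eps^2v)}\,\dd\mm(v)
 =e^{-\gamma(t-q)}\bK^\top\bc+O\big(\eps^2+e^{-c(t-q)/\eps^2}\big),
\]
and we put $t'=t-C\eps^2$ with $C$ large. Then $|\boldsymbol\varsigma|\ge c$ on
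$[u,t']$.

Let $\pi(q)=\rho^{-1}\sup_a\PP(|P(q)-a|<\rho)$. For $q'<q\le t'$, let $\mathsf n$ be
the Gaussian density of $\int_{q'}^q\boldsymbol\varsigma\cdot\dd\bW$ and let
$\Phi(q',x)=\int\mathsf n(y)\1_{\{|x+y-a|<\rho\}}\,\dd y$. Then
\[
 \E|\partial_x\Phi(q',P(q'))|\le\rho\,\pi(q')\int|\mathsf n'|\,\dd y
 \le C\rho\,\pi(q')(q-q')^{-1/2}.
\]
It\^o's formula for $\Phi(q',P(q'))$ and Fatou's lemma as $q'\uparrow q$ give
\[
 \pi(q)\le C(q-u)^{-1/2}+C\int_u^q(q-q')^{-1/2}\pi(q')\,\dd q' .
\]
Since $\pi\le1/\rho$, one iteration and Gronwall's lemma yield
$\pi(t')\le C(t'-u)^{-1/2}$. In the second case, $V(t)-P(t')$ is the sum of a
variable independent of $P(t')$ and a term bounded by $C\eps^2\le\rho$, and
$t'-u\ge(t-u)/2$. The claim follows.
\end{proof}

Estimates based on moments alone, such as Avikainen's \cite{Avi09}, lose a power of
the error when applied to discontinuous observables. Property \eqref{eq:size} avoids
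any loss.

\begin{lemma}\label{lem:transfer}
Let $r>0$ be small and let $Z$ have size $r$ in a filtration $(\F_u)$. Suppose that
$\PP(|Y-a|\le\rho\mid\F_u)\le C\rho(T-u)^{-1/2}$ for all $a\in\R$, $\rho\ge r$ and
$0\le u\le T-r$. Then
\[
 \E\big[(g(Y+Z)-g(Y))^2\big]\le C\,\Omega_g(r),\qquad g\in\BVJ .
\]
\end{lemma}
\begin{proof}
Let $n$ be the least integer with $2^{-n/4}\le r^{1/6}$, and let $u_i=T(1-2^{-i})$.
Then $T-u_n\ge r$. Put $Z_i=\|H-H(u_i)\|_{[u_i,u_{i+1}]}$ for $i<n$, and let $Z_n$ be
$\|H-H(u_n)\|_{[u_n,T]}$ plus the modulus of the remainder $\OO(r^{7/6})$. Then
$|Z|\le\sum_{i=0}^nZ_i$ and $\|Z_i\|_{12}\le Cr2^{-i/4}$.

If $|Z|>\rho$, then $Z_i>c2^{-i/8}\rho$ for some $i$. For $i<n$ we condition on
$\F_{u_{i+1}}$ before using Markov's inequality. For $\rho\ge r$ this gives
\[
 \PP\big(|Y-a|\le2\rho,\ |Z|>\rho\big)
 \le C\Big(\frac r\rho\Big)^{12}
 \Big(\sum_{i<n}\rho\,2^{i/2}2^{-3i/2}+2^{-3n/2}\Big)
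 \le C\rho\Big(\frac r\rho\Big)^{12},
\]
because $2^{-3n/2}\le r$. For any event $E\subset\{|Z|\le2\rho\}$, inequality
\eqref{eq:cross} gives
\begin{align*}
 \E\big[(g(Y+Z)-g(Y))^2\1_E\big]
 &\le\iint_{|a-b|\le4\rho}\PP\big(E,\ |Y-a|\le2\rho\big)\,
 |\mu_g|(\dd a)\,|\mu_g|(\dd b)\\
 &\le\rho^{-1}\,\Omega_g(5\rho)\,\sup_a\PP\big(E,\ |Y-a|\le2\rho\big).
\end{align*}
Apply this to $E=\{|Z|\le r\}$ with $\rho=r$, and to $E=\{\rho<|Z|\le2\rho\}$ with
$\rho=2^jr$, $j\ge0$. By \eqref{eq:Omega}, the sum is at most
$C\,\Omega_g(r)(1+\sum_j4^j2^{-12j})$.
\end{proof}

\section{Estimates for the white-noise velocity}\label{app:white}
We use the Barlow--Yor inequality \cite{BY82}: the $L^p$ norm of the supremum over
all levels of the local time of a continuous semimartingale is at most $C_p$ times
the $L^p$ norm of the sum of the maximal increment of its martingale part and the
total variation of its drift. For a white-noise velocity or a Brownian motion, with
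local times $L^a$, it gives
\begin{equation}\label{eq:BY}
 \sup_a\big(L^a(T)-L^a(u)\big)=\OO\big((T-u)^{1/2}\big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:white}]
We work in the filtration of the two independent Brownian motions $\tB,\tB'$. By
Bessel's inequality, $h\triangleq\E[G\tB]/a_G$ is absolutely continuous with
$\int_0^T\dot h^2\,\dd t\le a_G^{-2}$. Put $P=s\tB'+zh$. By \eqref{eq:comp},
$Y(s,z)=\Sol(\tB+P)(T)+\OO(\theta^2)$.

\emph{Step 1 (linear response).} Let $L$ be the local time of $\tV$ at zero, let
$\mathsf L(t)=\gamma t+2\Delta L(t)$, and let $D$ solve $\dd D=-D\,\dd\mathsf L+\dd P$
with $D(0)=0$. Thus
\[
 D(t)=P(t)-e^{-\mathsf L(t)}\int_0^tP\,\dd e^{\mathsf L},\qquad
 \|D\|_\infty\le2\|P\|_\infty=\OO(\theta),
\]
and $D$ is linear in $(s,z)$. We define $\bar Y(s,z)=\tV(T)+D(T)$. Substitution in
the equation shows that
\[
 \tV+D=\Sol(\tB+P+\Delta H),\qquad
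 H(t)\triangleq\int_0^t\big(\sgn(\tV+D)-\sgn\tV\big)\,\dd u-2\int_0^tD\,\dd L .
\]
Hence $|Y(s,z)-\bar Y(s,z)|\le2\Delta\|H\|_\infty+\OO(\theta^2)$.

\emph{Step 2 (remainder).} We use the function $v|v|$, which also underlies the
transformation of \cite{LS17}. Let
\[
 \Psi=(\tV+D)|\tV+D|-\tV|\tV|-2D|\tV|,\qquad
 \chi=|\tV+D|-|\tV|-D\sgn\tV .
\]
Then $|\Psi|\le D^2$ and $0\le\chi\le2|D|\1_{\{|\tV|\le|D|\}}$. Since
$\langle D,\tV\rangle=0$ and $\langle\tV+D\rangle_t=(1+s^2)t$, the It\^o--Tanaka
formula gives
\[
 H=\Psi-2\int_0^\cdot\chi\,\dd\tV-2\int_0^\cdot\big(|\tV+D|-|\tV|\big)\,\dd D
 -s^2\int_0^\cdot\sgn(\tV+D)\,\dd u .
\]
The first and last terms are $\OO(\theta^2)$. So is the third, because its integrand
is bounded by $|D|$ and $\dd D=-D\,\dd\mathsf L+s\,\dd\tB'+z\dot h\,\dd t$. By the
occupation formula and \eqref{eq:BY},
\[
 \int_0^T\chi\,|\drift(\tV)|\,\dd t=\OO(\theta^2),\qquad
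 \int_u^T\chi^2\,\dd t\le8\|D\|_\infty^3\sup_a\big(L^a(T)-L^a(u)\big)
 =\OO\big(\theta^3(T-u)^{1/2}\big).
\]
The Burkholder--Davis--Gundy inequality now shows that $H$ satisfies \eqref{eq:size}
with $r=\theta^{3/2}$. So $\bar Y(s,z)-Y(s,z)$ has size $\theta^{3/2}$.

Finally, $Y(s,z)$ is the terminal value of a solution forced by the Brownian motion
$\sqrt{1-s^2}\,\tB+s\tB'$ plus the deterministic function $zh$.
Lemmas~\ref{lem:ball} and~\ref{lem:transfer} give the bound for $g$.
\end{proof}

The next lemma compares $V^\eps$ with a white-noise velocity and, after a change of
measure, with the free Gaussian motion.

\begin{lemma}\label{lem:free}
Let $U=\Sol(\eps\zeta(0)+B)$.
\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt,topsep=2pt]
\item The variable $\|V^\eps-U+\eps\zeta\|_\infty$ has size $\eps^{3/2}$ in $(\F_t)$.
\item There are a probability $\QQ\sim\PP$ and processes $(\bar V,\bar\et)$ whose law
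under $\QQ$ is that of $(v_0+N,\et)$ under $\PP$. Under $\PP$ they satisfy
$V^\eps-\bar V=\OO(\eps^{3/2})$ and $\et-\bar\et=\OO(\eps)$. Moreover,
$\E_\QQ|\log(\dd\PP/\dd\QQ)|\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1 (reduction).} By \eqref{eq:N},
\[
 U-\eps\zeta=\Sol\Big(N-\gamma\eps\int_0^\cdot\zeta\,\dd u-\Delta H\Big),\qquad
 H(t)\triangleq\int_0^t\big(\sgn U-\sgn(U-\eps\zeta)\big)\,\dd u .
\]
Integrating the equation of $\et$ gives $\int_0^\cdot\zeta\,\dd u=\OO(\eps)$. By
\eqref{eq:comp}, part (i) follows once $H$ satisfies \eqref{eq:size} with
$r=\eps^{3/2}$.

\emph{Step 2 (change of measure).} Since $\drift$ has linear growth, Girsanov's
theorem \cite[Section~3.5]{KS91} gives a probability $\QQ$, equal to $\PP$ on $\F_0$,
under which $\bar\bW=\bW+\bK^\top\bc\int_0^\cdot\drift(U)\,\dd u$ is a Brownian motion
on $[0,T]$. Under $\QQ$, $U-U(0)=\bc^\top\bK\bar\bW$ is a standard Brownian motion.
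With $\Pi(v)=\gamma v^2/2-\ell v+\Delta|v|$, the It\^o--Tanaka formula gives
\[
 \log\frac{\dd\PP}{\dd\QQ}
 =\int_0^T\drift(U)\,\dd U-\frac12\int_0^T\drift(U)^2\,\dd t
 \le\Pi(U(0))+|\ell\,U(T)|+\frac{\gamma T}2+\Delta L^0(T),
\]
where $L^0$ is the local time of $U$ at zero. So the logarithm is bounded in
$L^1(\QQ)$. For small $\eps$ the density is bounded in $L^2(\QQ)$, because Brownian
local time has Gaussian tails. Thus $\OO$-estimates under $\QQ$ also hold under $\PP$.
We work under $\QQ$ from now on.

Let $\bar\et$ be the Ornstein--Uhlenbeck process started at $\et(0)$ and driven by
$\bar\bW$, and let $\bar V=U-\eps\,\bc\cdot\bar\et$. This pair has the law stated in
(ii). By variation of constants, $\|\bar\et-\et\|_\infty\le C\eps\|\drift(U)\|_\infty$.
Hence $\bar\et-\et=\OO(\eps)$ and $U-\eps\zeta-\bar V=\OO(\eps^2)$, so (ii) follows
from (i).

Outside an event whose probability is smaller than any power of $\eps$, we have
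$|U-\eps\zeta-\bar V|\le\eps^{7/4}$ on $[0,T]$. There, by the monotonicity of $\sgn$,
the increments of $H$ lie between those of the two processes
\[
 H^a(t)\triangleq\int_0^t\varpi\,\dd u,\qquad
 \varpi\triangleq\sgn(U+a)-\sgn(\bar V+a),\qquad a=\pm\eps^{7/4},
\]
up to an error $2\Leb\{t:|U(t)|\le\eps^{7/4}\}$. This error is $\OO(\eps^{7/4})$ by
\eqref{eq:BY}. It remains to prove \eqref{eq:size} for $H^a$.

\emph{Step 3 (a Gaussian estimate).} Let $\Gamma(u)=\E_\QQ[H^a(T)-H^a(u)\mid\F_u]$,
$y=(U(u)+a)/\eps$ and $t=u+\eps^2v$. Given $\F_u$, the variable $(U(t)+a)/\eps$ is
Gaussian with mean $y$ and variance $v$. The variable $(\bar V(t)+a)/\eps$ is Gaussian
with mean $y-\bc^\top e^{-\bA v}\bar\et(u)$ and variance $\int_0^v|\mm|^2=v+O(1)$,
which is at least $cv$ for $v\ge1$. Therefore
\[
 \big|\E_\QQ[\varpi(t)\mid\F_u]\big|
 \le Ce^{-cv}|\bar\et(u)|+C|y|\,v^{-3/2}e^{-cy^2/v},\qquad v\ge1 .
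\]
The integral in $v$ of the last term is bounded uniformly in $y$. Hence
$|\Gamma(u)|\le C\eps^2(1+|\bar\et(u)|)$.

Next, $\varpi(t)\ne0$ implies $|U(t)+a|\le C\eps|\bar\et(t)|$. Conditioning on
$\bar\et(t)$ and using \eqref{eq:condvar}, we get
\[
 \E_\QQ\big[(1+|\bar\et(t)|)\,|\varpi(t)|\mid\F_u\big]
 \le Cv^{-1/2}\big(1+e^{-cv}|\bar\et(u)|^2\big)
\]
for $v\ge1$. For $v<1$ this bound is immediate from $|\varpi|\le2$. Consequently
\begin{equation}\label{eq:second}
\begin{aligned}
 \E_\QQ\big[(H^a(T)-H^a(u))^2\mid\F_u\big]
 &=2\,\E_\QQ\Big[\int_u^T\varpi\,\Gamma\,\dd t\Bigm|\F_u\Big]\\
 &\le C\eps^3(T-u)^{1/2}+C\eps^4\big(1+|\bar\et(u)|^2\big).
\end{aligned}
\end{equation}

We now use the Garsia--Neveu lemma \cite[Chapter~VI]{DM82}: if a continuous adapted
increasing process $A$ satisfies $\E[A(T)-A(t)\mid\F_t]\le\E[\Upsilon\mid\F_t]$ for all
$t\in[u,T]$, then $\|A(T)-A(u)\|_p\le p\|\Upsilon\|_p$ for $p\ge1$. By
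\eqref{eq:second}, it applies to the bracket of the continuous martingale $H^a+\Gamma$
with $\Upsilon=C\eps^3(T-u)^{1/2}+C\eps^4(1+\|\bar\et\|_\infty^2)$. The
Burkholder--Davis--Gundy inequality and $\Gamma=\OO(\eps^{7/4})$ then give
\eqref{eq:size} for $H^a$.
\end{proof}

\section{Grazing of the colored-noise velocity}\label{app:graze}
Let $0<\delta\le1/10$ and $\theta=\delta\eps$. For a small $\kappa\in(0,T/12]$, let
$h_0$ be equal to $0$ on $[0,T_1-3\kappa]$, equal to $1$ on $[T_1-2\kappa,T_1]$, and
linear in between.

\begin{proposition}[Second difference]\label{prop:graze}
There are $\kappa,c>0$, independent of $\delta$, such that the following holds for
$\eps\le\eps_0(\delta)$. For every deterministic continuous $h$ with
$\|h-h_0\|_{[0,T_1]}\le1/200$, the variable
\[
 \Xi\triangleq\big(\Sol(N+\theta h)-2\Sol(N)+\Sol(N-\theta h)\big)(T_1)
\]
satisfies $\E\big[|\Xi|\,\1_{\{V^\eps(T_1)\in[\kappa/2,2]\}}\big]\ge c\,\delta^{5/4}\eps^{3/2}$.
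\end{proposition}

\begin{proof}
Write $V_\pm=\Sol(N\pm\theta h)$ and $V_\circ=V^\eps$. By \eqref{eq:comp},
$|V_\pm-V_\circ|\le3\theta$ on $[0,T_1]$. Let $F$ be a smooth function with
$\1_{[\kappa,1]}\le F'\le\1_{[\kappa/2,2]}$, let $t_j=j\eps^2$, and put
\[
 \Xi_F\triangleq F(V_+(T_1))-2F(V_\circ(T_1))+F(V_-(T_1)),\qquad
 \mathcal M_j\triangleq\E[\Xi_F\mid\F_{t_j}].
\]
Since $|\Xi_F-F'(V_\circ(T_1))\,\Xi|\le9\theta^2\sup|F''|$, it suffices to bound
$\E|\Xi_F|$ from below. We show that the martingale $\mathcal M$ has many increments
of order $\delta^{3/4}\eps^2$.

For a function on $[0,1]$, let $\|\cdot\|_*$ be its uniform norm plus the
$1/3$-H\"older seminorm of its derivative. Apply \eqref{eq:window} to the window
$[t_j,t_{j+1}]$. Fix $R\ge\max\{1,\|\phi_1\|_*,\|\phi_2\|_*\}$, depending only on the
noise, such that
\begin{equation}\label{eq:R}
 \PP\big(\|n^\perp\|_*+|\et(t_{j+1})|\le R\mid\F_{t_j}\big)\ge\tfrac12
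 \quad\text{on }\{|\et(t_j)|\le2\}.
\end{equation}
We only consider windows contained in $[T_1-2\kappa,T_1-\kappa]$. Such a window is
\emph{good} if
\[
 V_\circ(t_j)/\eps\in[2R+2,2R+5],\qquad|\et(t_j)|\le2,\qquad
 \pm(V_\pm-V_\circ)(t_j)\ge\tfrac34\theta .
\]
This event belongs to $\F_{t_j}$. Steps~1 and~2 determine how small $\kappa$ must be;
until $\kappa$ is chosen, the constants in these steps do not depend on it.

\emph{Step 1 (there are many good windows).} Take $\QQ,\bar V,\bar\et$ from
Lemma~\ref{lem:free}. Let $\mathcal N$ count the windows with
$\bar V(t_j)/\eps\in[2R+3,2R+4]$ and $|\bar\et(t_j)|\le1$. Under $\QQ$ and given
$\bar\et(t_j)$, the variable $\bar V(t_j)$ is Gaussian. By \eqref{eq:condvar} its
variance lies in $[c,C]$, and its mean is bounded in $L^2$. So each window is counted
with probability between $c\eps$ and $C\eps$. Again by \eqref{eq:condvar}, two windows
$i<j$ are both counted with probability at most $C\eps(j-i)^{-1/2}$. Hence
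\[
 \E_\QQ[\mathcal N]\ge c\kappa/\eps,\qquad
 \E_\QQ[\mathcal N^2]\le C\kappa^{3/2}/\eps^2,
\]
and the Paley--Zygmund inequality gives
$\QQ(\mathcal N\ge c\kappa/\eps)\ge c\sqrt\kappa$.

The occupation time $\mathcal T=\Leb\{t\in[T_1-3\kappa,T_1]:|\bar V(t)|\le4\theta\}$ has
$\QQ$-mean at most $C\kappa\theta$. Thus the event
$\{\mathcal N\ge c\kappa/\eps,\ 2\Delta\mathcal T\le\theta/10\}$ has $\QQ$-probability
at least $c\sqrt\kappa-C\kappa$, which is positive for small $\kappa$. By the bound on
$\log(\dd\PP/\dd\QQ)$, its $\PP$-probability is bounded below by a positive number
independent of $\eps$ and $\delta$. For small $\eps$ this remains true after
intersection with $\{\|V_\circ-\bar V\|_\infty\le\theta,\ \|\et-\bar\et\|_\infty\le1\}$.

On this intersection every counted window is good. Indeed,
$|V_\pm-V_\circ|\le\theta/100$ at time $T_1-3\kappa$, and the friction forces of $V_\pm$
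and $V_\circ$ differ only when $|V_\circ|\le3\theta$. Therefore
\[
 \pm(V_\pm-V_\circ)(t_j)
 \ge\tfrac{99}{100}\theta-\tfrac1{100}\theta-6\gamma\kappa\theta-2\Delta\mathcal T
 \ge\tfrac34\theta
\]
for small $\kappa$. Once $\kappa$ is fixed, there are thus at least $c/\eps$ good
windows with probability at least $c$.

\emph{Step 2 (displacements survive until $T_1$).} For $\iota\in\{-,\circ,+\}$, let
$u_\iota(v,\mathbf y)$ be the expectation of $F(V_\iota(T_1))$ when the Markov process
$(V_\iota,\et)$ starts from $(v,\mathbf y)$ at time $t_{j+1}$. This function is
nondecreasing and $1$-Lipschitz in $v$. We claim that, for small $\kappa$,
\begin{equation}\label{eq:slope}
 u_-(v+\eps,\mathbf y)-u_-(v,\mathbf y)\ge\eps/3
 \qquad\text{if }|v|\le\sqrt\eps,\ |\mathbf y|\le R .
\end{equation}
Let $V\le V^*$ be the solutions started from $v$ and $v+\eps$. Their distance is at
most $\eps$, and their friction forces differ only when $|V|\le\eps$. By
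Lemma~\ref{lem:ball},
\[
 \E\big[\eps-(V^*-V)(T_1)\big]
 \le2\gamma\kappa\eps+2\Delta\big(\eps^{3/2}+C\eps\sqrt\kappa\big)
 \le C\sqrt\kappa\,\eps .
\]
Moreover, $V(T_1)$ differs from $B(T_1)-B(t_{j+1})$ by at most $C\kappa+C\sqrt\eps$ in
$L^1$, and this increment has variance in $[\kappa,2\kappa]$. So
$\PP(V(T_1)\in[\kappa,\frac12])\ge\frac25$ if $\kappa$, and then $\eps$, is small. The
left side of \eqref{eq:slope} is therefore at least $(\frac25-C\sqrt\kappa)\eps$. We now
fix $\kappa$ so that Steps~1 and~2 hold.

\emph{Step 3 (one good window).} Condition on $\F_{t_j}$, $n^\perp$ and $\et(t_{j+1})$.
Assume that the window is good and that the event in \eqref{eq:R} holds. Let
$G_2\in[0,1]$ and $G_1\in[0,4R+6]$, and put
\[
 n\triangleq V_-(t_j)/\eps+n^\perp+G_1\phi_1+G_2\phi_2,\qquad
 \underline n(G_1)\triangleq\min_{[0,1]}n .
\]
Here $V_-(t_j)/\eps\in[2R+1,2R+5]$. On the window the three velocities are bounded by
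$C\eps$, their drifts are bounded by $C$, and $h$ oscillates by at most $1/100$. Hence
\begin{equation}\label{eq:shape}
 \Big|\frac{V_\iota(t_j+\eps^2v)}\eps-\frac{(V_\iota-V_-)(t_j)}\eps-n(v)\Big|
 \le\frac\delta{100}+C\eps\le\frac\delta{50},\qquad0\le v\le1 .
\end{equation}
The function $\underline n$ is $R$-Lipschitz, with $\underline n(0)\ge1$ and
$\underline n(4R+6)\le-1$. Thus the sets
\[
 A_0=\big[0,\tfrac1{2R}\big],\qquad
 A_1=\big\{G_1\in[0,4R+6]:\ -\tfrac\delta2\le\underline n(G_1)\le-\tfrac\delta4\big\}
\]
both have Lebesgue measure at least $\delta/(4R)$, and $G_1$ falls in each with
probability at least $c\delta$.

If $G_1\in A_0$, all three velocities are positive on the window, by \eqref{eq:shape}.
If $G_1\in A_1$, then $V_\circ$ and $V_+$ are still positive, because they start at
least $\frac34\theta$ above $V_-$. Since $n(0),n(1)\ge1$, the minimum of $n$ is attained
at an interior point $v^*$, where the derivative of $n$ vanishes. As $\|n\|_*\le C$,
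\[
 n(v)\le-\delta/4+C|v-v^*|^{4/3}.
\]
So $V_-<0$ during a time at least $c\delta^{3/4}\eps^2$, and its friction force equals
$-\Delta$ during that time.

Since $\phi_1(1)=0$ and $\phi_2(1)=1$,
\[
 V_\iota(t_{j+1})=w_\iota+\eps G_2+\int_{t_j}^{t_{j+1}}(\Delta-k_\iota)\,\dd t+O(\eps^3),
\]
where $|w_\iota|\le C\eps$ and $w_\iota$ does not depend on $(G_1,G_2)$. The last term is
the viscous contribution. The three integrals vanish on $A_0$. On $A_1$, those for
$\iota=\circ,+$ vanish and the one for $\iota=-$ is at least
$\varrho\triangleq c\delta^{3/4}\eps^2$. By the Markov property, $\mathcal M_{j+1}$ is the
second difference of the values $u_\iota(V_\iota(t_{j+1}),\et(t_{j+1}))$. Omitting the
argument $\et(t_{j+1})$, we obtain
\[
 \inf_{G_1\in A_1}\mathcal M_{j+1}-\sup_{G_1\in A_0}\mathcal M_{j+1}
 \ge\Theta(G_2)-C\eps^3,\qquad
 \Theta(q)\triangleq u_-(w_-+\eps q+\varrho)-u_-(w_-+\eps q).
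\]
We have $0\le\Theta\le\varrho$ and, by \eqref{eq:slope},
\[
 \int_0^1\Theta(q)\,\dd q
 =\frac1\eps\int_0^\varrho\big(u_-(w_-+y+\eps)-u_-(w_-+y)\big)\,\dd y\ge\frac\varrho3 .
\]
Hence $\Theta\ge\varrho/6$ on a subset of $[0,1]$ of measure at least $1/6$. For $G_2$ in
this subset, the values of $\mathcal M_{j+1}$ on $A_0$ and on $A_1$ are at least
$\varrho/8$ apart. Whatever the value of $\mathcal M_j$, we then have
$|\mathcal M_{j+1}-\mathcal M_j|\ge\varrho/16$ throughout one of the two sets. With
\eqref{eq:R}, this proves
\begin{equation}\label{eq:kick}
 \PP\big(|\mathcal M_{j+1}-\mathcal M_j|\ge\varrho/16\mid\F_{t_j}\big)\ge c\delta
 \qquad\text{if the window is good.}
\end{equation}

\emph{Step 4 (summation).} Let $I_j$ be the indicator of the event in \eqref{eq:kick},
and let $p_j=\E[I_j\mid\F_{t_j}]$. By Step~1 and \eqref{eq:kick},
$\sum_jp_j\ge\nu\triangleq c\delta/\eps$ with probability at least $c$. Since
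$\E[e^{-I_j}\mid\F_{t_j}]\le e^{-p_j/2}$, the variable $\exp\sum_j(p_j/2-I_j)$ has mean at
most $1$. Therefore
\[
 \PP\Big(\sum_jp_j\ge\nu,\ \sum_jI_j\le\nu/4\Big)\le e^{-\nu/4},
\]
which tends to zero with $\eps$. So, with probability at least $c$, the square function
$S$ of $\mathcal M$ satisfies
\[
 S\ge\frac{\sqrt\nu}2\cdot\frac\varrho{16}\ge c\,\delta^{5/4}\eps^{3/2}.
\]
Burkholder's weak-type inequality \cite{Bur73} states that
$y\,\PP(S>y)\le3\sup_j\E|\mathcal M_j|$ for all $y>0$. It gives
$\E|\Xi_F|\ge c\delta^{5/4}\eps^{3/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:colored}]
We select paths that stay positive after time $T_1$, so that the dynamics is linear
there. On $[T_1,T]$ write
\[
 N-N(T_1)=Gn_G+N^\perp,\qquad
 B(t)-B(T_1)=G\,\frac{t-T_1}{\sqrt{T_1}}+B^\perp(t).
\]
Then $B^\perp$ is a Brownian bridge, and $N^\perp-B^\perp=\OO(\eps^{1/2})$ by \eqref{eq:N}.
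These two processes are $\mathcal G$-measurable, as is $N$ on $[0,T_1]$. Define
\[
 \psi(s)\triangleq e^{-\gamma T_1}\big(\Sol(N+sN')-\Sol(N)\big)(T_1)
 +s\int_{T_1}^Te^{-\gamma(T-t)}\,\dd N'(t).
\]
Thus $r=\frac14e^{-\gamma T_1}|\Xi|$, where $\Xi$ is computed with $h=N'$. Let
$b=\frac1{20}\min\{\kappa/2,\min J\}$ and
\begin{align*}
 \mathcal E_0&=\big\{\|N'-h_0\|_{[0,T_1]}\le\tfrac1{200},\ V^\eps(T_1)\in[\kappa/2,2]\big\},\\
 \mathcal E_1&=\big\{\|B^\perp\|_{[T_1,T]}\le b,\ \|B'-B'(T_1)\|_{[T_1,T]}\le1\big\},\\
 \mathcal E_2&=\big\{\|N^\perp-B^\perp\|_{[T_1,T]}\le b,\ \|N'-B'\|_\infty\le1,\
 \|N\|_{[0,T_1]}\le\eps^{-1/4}\big\}.
\end{align*}
We take $\mathcal E=\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2\cap\{r\ge\eps^{5/3}\}$. Let
$\widehat V$ solve the linear equation
\[
 \dd\widehat V=(\ell-\Delta-\gamma\widehat V)\,\dd t+\dd N\quad\text{on }[T_1,T],\qquad
 \widehat V(T_1)=V^\eps(T_1),
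\]
and put $x=\widehat V(T)$.

(i) On $\mathcal E$ we have $\|N'-N'(T_1)\|_{[T_1,T]}\le3$. By \eqref{eq:comp} and an
integration by parts, the Lipschitz constant of $\psi$ is at most $3+6<10$. Also,
$x-a_GG$ is $\mathcal G$-measurable and bounded on $\mathcal E$. This gives the lower
bound on the conditional density.

(ii) On $\mathcal E\cap\{x\in J\}$ the variables $G$ and $G'$ are bounded. Hence
$\widehat V$ is within $4b+C\eps\le5b$ of the solution of
\[
 \dot y=\ell-\Delta+G/\sqrt{T_1}-\gamma y,\qquad y(T_1)=V^\eps(T_1).
\]
This solution is monotone and both its endpoint values are at least $15b$. So
$\widehat V\ge10b$, and by uniqueness $V^\eps=\widehat V$ on $[T_1,T]$. In particular,
$X(0,0)=x$.

By \eqref{eq:comp}, $\Sol(N+sN'+zn_G/a_G)$ is within $C\theta$ of $V^\eps$. It is
therefore positive on $[T_1,T]$ too, and by linearity its terminal value is
$x+z+\psi(s)$. Replacing $N$ by $\sqrt{1-s^2}\,N$ changes this value by at most
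$2\theta^2\|N\|_\infty\le C\eps^{7/4}\le r/2$.

(iii) The process $N'$ is independent of $N$ and converges in law to a Brownian motion.
So the condition on $N'$ in $\mathcal E_0$ has probability at least $c$, and
Proposition~\ref{prop:graze} gives $\E[r\1_{\mathcal E_0}]\ge c\delta^{5/4}\eps^{3/2}$. The
event $\mathcal E_1$ has a fixed positive probability and is independent of
$r\1_{\mathcal E_0}$. Finally, $\PP(\mathcal E_2^{\,c})\le C\eps$, and $r\le2\theta$ on
$\mathcal E_0$. Therefore
\[
 \E[r\1_{\mathcal E}]\ge c\,\delta^{5/4}\eps^{3/2}-C\eps^2-\eps^{5/3},
\]
which proves (iii) for small $\eps$.
\end{proof}

\end{document}
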